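# Limit experiments and optimal tests against fixed alternatives in weakly identified semiparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak identification is usually studied along paths which approach a point of identification failure at rate $n^{-1/2}$ in a fixed direction. With an infinite dimensional nuisance parameter, many weakly identified sequences are not of this form. I determine the limit experiment along arbitrary nuisance sequences, for a class of models that includes single index models and a non-Gaussian simultaneous equations model. Under diffuse weights on the parameter of interest, either the sample reveals that parameter, or all the information about it lies in the Gaussian shift of the local theory. This gives a bound on weighted average power against fixed alternatives, and answers a question of Lee (2024) for these models. The bound applies to every locally valid test and is attained by a test whose level holds over all nuisance functions. For the single index model with a $K$-term link, I find the exact limiting maximin power.

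## 1 Introduction

Weak identification is usually modelled by moving the law of the data towards a point of identification failure at rate $n^{-1/2}$ along a fixed path. Little is lost if a finite dimensional parameter governs the strength of identification. Along a subsequence the rescaled parameter converges or diverges, and in the second case consistent estimation is possible (Andrews and Cheng, 2012). This argument fails if a function governs the strength. The function may oscillate faster as $n$ grows, so that it is much further than $n^{-1/2}$ from the point of failure and still cannot be found in the data.

Lee (2024) develops locally regular tests for such models, with the single index model as his leading example. He shows that where the efficient information is zero, no valid test has non-trivial power against $\theta_0+\tau/\sqrt n$. He then asks whether tests can be compared against fixed alternatives, as Moreira (2009) does for instrumental variables (IV). Along fixed paths, the Gaussian shift of Kaji (2021) and Andrews and Mikusheva (2022) permits such a comparison. Two questions remain. What other limit experiments arise when the nuisance sequence is unrestricted? And how much power is lost if a test must be valid at every nuisance function?

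I answer both questions for models satisfying a *decoupling* condition, which says that signals belonging to distinct values of $\theta$ overlap essentially in finitely many fixed directions. Take any sequence of weights on the parameters that is diffuse in $\theta$. Theorem 1 splits the sample space in two. On one part $\theta$ can be estimated consistently. On the other, every statistic is matched by a statistic in the Gaussian shift, the same one that matches it along fixed paths. There is no third regime, and no contiguity is assumed.

Theorem 2 derives the resulting power bound against fixed alternatives. It holds for all locally valid tests and is attained by a test whose level holds in finite samples at every nuisance function. Uniform validity therefore costs no power.

Theorem 3 verifies the assumptions for index models with Lipschitz links. Theorem 4 treats a single index model whose link has $K$ terms and concentration parameter $\lambda$. With $d=\dim\theta$, the maximin power tends to
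$$\alpha+(1-\alpha)\Phi(x)\qquad\text{when}\qquad \lambda/\sqrt{2K}=\sqrt{2d\log K}+x .$$
Power can be arbitrarily close to $\alpha$ while the efficient information in the sample diverges at a polynomial rate. Lee's other example, the IV model, does not decouple, and Theorem 1 is false for it.

Three bodies of work are closely related. The first concerns optimal tests under weak identification: besides the papers above, see Andrews and Ploberger (1994) and Elliott, Müller and Watson (2015). Müller (2011) justifies a limit experiment by requiring tests to be valid whenever a weak convergence condition holds. Theorem 1 needs no such restriction. It extends the representation theorem of van der Vaart (1991) to non-contiguous mixtures.

The second concerns sharp transitions in high dimensional problems. Limits of the form $\alpha+(1-\alpha)\Phi(x)$ occur in sparse signal detection (Ingster and Suslina, 2003), and the second moment and scan calculations behind Theorem 4 are in that tradition (see also Gayraud and Ingster, 2012). Niles-Weed and Zadik (2020) prove all-or-nothing results for priors on nearly orthogonal signals. Here the prior is arbitrary, a Gaussian shift is also present, and the critical window is covered.

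The third is Gaussian multiplicative chaos, from which I take the interpolation of Kahane (1985) and the shift identity of Shamov (2016). Junnila and Saksman (2017) show that off-diagonal covariances determine a limiting chaos, assuming that the limit has no atoms and that covariance differences are bounded. Neither assumption is available here. I rule out atoms with an inequality from work on Talagrand's convolution conjecture (Eldan and Lee, 2018; Lehec, 2016; Gozlan et al., 2017).

## 2 The limit experiment

### 2.1 Setup

The observations $W_1,\dots,W_n$ are i.i.d. with law $P_\gamma$, where $\gamma=(\theta,\eta)\in\Gamma$ and $\theta$ lies in a compact $\Theta\subset\mathbb R^d$. The law $P_0$ is a point of identification failure: for every $\theta$ there is an $\eta$ with $P_{(\theta,\eta)}=P_0$. Each $P_\gamma$ has a density $1+\ell_\gamma$ with respect to $P_0$.

Let $e_1,e_2,\dots$ be an orthonormal basis of $L_2^0$, the mean zero functions in $L_2(P_0)$. I identify $h\in L_2^0$ with its coefficient sequence. Put
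$$\Delta_nh=\frac1{\sqrt n}\sum_{i=1}^nh(W_i),\qquad \Delta_n=(\Delta_ne_j)_{j\ge1},\qquad b_n(\gamma)=(\sqrt n\langle\ell_\gamma,e_j\rangle)_{j\ge1},$$
with $b_n(\gamma)=0$ if $\ell_\gamma\notin L_2^0$. Write $\xi$ for a sequence of independent standard normals. Along a path through $P_0$ which is differentiable in quadratic mean with score $h$, sampled at $n^{-1/2}$, we have $\Delta_n\rightsquigarrow h+\xi$. This is the Gaussian shift of the local theory.

**Example 1 (Single index model).** Let $Y=f(X_1+X_2'\theta)+\epsilon$ with $\eta=f$. The law $P_0$ corresponds to $f=0$. The local theory covers links $h/\sqrt n$ with $h$ fixed. I allow arbitrary sequences of links.

**Definition 1.** A sequence $(\Pi_n)$ of finitely supported probability measures on $\Gamma$ is *diffuse* if its $\theta$-marginals converge weakly to a law $\nu$ without atoms.

Finite support only avoids measurability questions. The conditional law of $\eta$ given $\theta$ is unrestricted and may depend on $n$. Write $\mathbb P_n$ and $\mathbb E_n$ for the joint law and expectation when $\gamma\sim\Pi_n$ and the sample is drawn from $P_\gamma^n$.

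### 2.2 Decoupling

Let $|\gamma|_n\ge0$ be a measure of signal size, chosen to suit the model, and let $\Gamma_n(C)=\{\gamma:|\gamma|_n\le C\}$.

**Assumption 1 (Decoupling).** *There are integers $M_k\to\infty$ such that for all $C,r>0$:*

1. *$\sup_{\Gamma_n(C)}nP_0|\ell_\gamma|^3\to0$;*
2. *$\sup_n\sup_{\Gamma_n(C)}|b_{n,j}(\gamma)|<\infty$ for each $j$;*
3. *with the supremum taken over $\gamma,\gamma'\in\Gamma_n(C)$ such that $|\theta-\theta'|\ge r$,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\ \sup\Big|n\langle\ell_\gamma,\ell_{\gamma'}\rangle-\sum_{j\le M_k}b_{n,j}(\gamma)b_{n,j}(\gamma')\Big|=0 .$$

**Assumption 2 (Large signals).** *For each $r>0$ there are statistics $\hat\theta_n$ and $\hat N_n$ such that*

1. *$\lim_{A\to\infty}\limsup_n\sup_{\Gamma}P^n_\gamma(\hat N_n>A,\ |\hat\theta_n-\theta|>r)=0$;*
2. *$\lim_{C\to\infty}\limsup_n\sup_{|\gamma|_n>C}P_\gamma^n(\hat N_n\le A)=0$ for each $A$.*

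Part 3 of Assumption 1 says nothing about the diagonal $\theta=\theta'$. In Example 1, $n\|\ell_\gamma\|^2$ can diverge polynomially on $\Gamma_n(C)$.

### 2.3 A representation theorem

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $(\Pi_n)$ be diffuse. Every subsequence has a further subsequence along which there are sample events $E_n$, randomised estimators $\tilde\theta_n$ and a measure $\Lambda$ on $\Theta\times\mathbb R^\infty$, of mass $|\Lambda|\le1$, with the following properties.*

1. *$P_0^n(E_n)\to0$ and $\mathbb P_n(E_n)\to1-|\Lambda|$.*
2. *$\mathbb P_n(E_n,\ |\tilde\theta_n-\theta|>r)\to0$ for every $r>0$.*
3. *The law of $b+\xi$ under $\Lambda(d\theta,db)$ is absolutely continuous with respect to the law of $\xi$. Let $T_n$ be any statistics in a Polish space with $(\Delta_n,T_n)\rightsquigarrow(\Delta,T)$ under $P_0^n$, and let $\kappa(x,\cdot)$ be the law of $T$ given $\Delta=x$. Then for all bounded continuous $F$,*
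$$\mathbb E_n\big[F(\theta,b_n(\gamma),\Delta_n,T_n)1_{E_n^c}\big]\to\int E\!\int F(\theta,b,b+\xi,t)\,\kappa(b+\xi,dt)\,\Lambda(d\theta,db).$$

The limit experiment is thus a Gaussian shift combined with an erasure channel. With probability $1-|\Lambda|$ the statistician is told $\theta$. Otherwise she sees only $b+\xi$. The objects $E_n$ and $\Lambda$ do not depend on $T_n$. By Le Cam's third lemma, the same $\kappa$ gives the limit law of $T_n$ along every fixed path.

The proof studies the unnormalised posterior as a random measure. Decoupling makes its masses on separated sets conditionally uncorrelated given $\Delta$. Many small masses average out, so any information beyond $\Delta$ must sit in atoms. An atom would arise if the data singled out a set of tiny prior weight with moderate posterior odds. But the likelihood ratio of a Gaussian mixture is log-convex, and such a function cannot hold much of its mass near a prescribed high level.

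**Example 2 (IV).** Take normal errors and $K$ orthonormal instruments, with $K\to\infty$ slowly. Let the first stage coefficients be $\pm cn^{-1/2}K^{-1/4}$ with random signs. Then $b_n(\gamma)\to0$ in probability and the mixture is contiguous to $P_0^n$ (cf. Mikusheva and Sun, 2022). Theorem 1 would imply that no test has non-trivial power, but the Anderson–Rubin test does (Andrews and Stock, 2007). Decoupling fails because every instrument direction is shared by all values of $\theta$.

## 3 Power optimality

Consider testing $\mathrm H_0:\theta=\theta_0$ at level $\alpha\in(0,1)$. Let $\mathcal T\subset L_2^0$ be a closed subspace, the tangent space of the null. It may include scores for further nuisance parameters that are held fixed in $\Gamma$.

**Assumption 3.** *For each $C$, $\sqrt n\,\mathrm{dist}(\ell_\gamma,\mathcal T)\to0$ uniformly over $\gamma\in\Gamma_n(C)$ with $\theta=\theta_0$.*

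**Definition 2.** A sequence of tests is *locally valid* if the limit superior of its rejection probability is at most $\alpha$ along every path through $P_0$ with score in $\mathcal T$.

It is enough to check one path for each score in a dense subset of $\mathcal T$. So when $\mathcal T$ is the closure of the null scores, the locally regular level $\alpha$ tests of Lee (2024) are locally valid.

Let $\mathcal C_\alpha$ be the set of tests $\phi$ on $\mathbb R^\infty$ with $E\phi(h+\xi)\le\alpha$ for all $h\in\mathcal T$. Define
$$\bar\pi=1-|\Lambda|+\max_{\phi\in\mathcal C_\alpha}\int E\phi(b+\xi)\,\Lambda(d\theta,db).$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $(\Pi_n)$ be diffuse, and work along a subsequence given by Theorem 1.*

1. *Every locally valid sequence of tests satisfies $\limsup_n\int P_\gamma^n\phi_n\,d\Pi_n\le\bar\pi$.*
2. *There are locally valid tests $\psi_n$ with $\int P_\gamma^n\psi_n\,d\Pi_n\to\bar\pi$ such that $P_\gamma^n\psi_n\le\alpha$ for every $n$ and every $\gamma\in\Gamma$ with $\theta=\theta_0$.*

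Since $\nu$ has no atom at $\theta_0$, these are statements about fixed alternatives. The attaining test rejects when the data reveal a value other than $\theta_0$. When nothing is revealed, it applies the best test in the Gaussian shift.

When the Gaussian shift is uninformative, the bound has a simple form.

**Corollary 1 (All or nothing).** *In Theorem 1, suppose that each $b_{n,j}(\gamma)\to0$ in $\Pi_n$-probability. Then any tests with $\limsup_nP_0^n\phi_n\le\alpha$ have limiting weighted average power at most $\alpha+(1-\alpha)(1-|\Lambda|)$.*

## 4 Index models

Let $\mathcal F$ be the set of functions $f:\mathbb R\to\mathbb R$ with Lipschitz constant at most $L$ which vanish on $(-\infty,0]$ and are constant on $[1,\infty)$. Here $L>0$ is arbitrary, and any bounded interval could replace $[0,1]$. Give $\mathcal F$ the supremum norm.

**Assumption 4 (Index model).** *Let $W=(Y,X)$ with $X\in\mathbb R^D$, and let $\Theta$ be a cube.*

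1. *Under $P_0$, $Y$ and $X$ are independent. $X$ has density $q^2$, where $q$ is a positive Schwartz function.*
2. *The indices are $V_{\theta,j}=\omega_j(\theta)'X$ for $j\le J$, with $\omega_j$ smooth. The vectors $\omega_j(\theta)$ and $\omega_k(\theta')$ are linearly independent unless $(j,\theta)=(k,\theta')$.*
3. *$\Gamma$ is a closed subset of $\Theta\times\mathcal F^J$ containing $\Theta\times\{0\}$. With $g_\gamma(X)=\sum_jf_j(V_{\theta,j})$,*
$$|\ell_\gamma-s(Y)g_\gamma(X)|\le B(Y)\sum_jf_j(V_{\theta,j})^2,$$
*where $P_0s^2=1$, $|s|\le B$, and $B$ has finite moments of all orders under $P_0$.*
4. *Either (a) $J=1$ and $P_0s=0$, or (b) $s\equiv1$, the indices $V_{\theta,1},\dots,V_{\theta,J}$ are independent under $P_0$, and each $P_0f_j(V_{\theta,j})=0$.*
5. *The map $\gamma\mapsto P_\gamma$ is continuous in total variation. $P_\gamma$ determines $f$, and it determines $\theta$ unless $f=0$.*

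The appropriate size is a Sobolev norm of negative order. Write $\|h\|_{(\sigma)}^2=\int(1+|t|)^{2\sigma}|\hat h(t)|^2dt$, with $\hat h$ the unitary Fourier transform. Fix a smooth $f^+$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Decompose $f_j=c_jf^++f_j^\circ$, with $f_j^\circ$ supported in $[0,1]$, and set
$$a=0.3,\qquad\|f\|_*=\sum_j\big(|c_j|+\|f_j^\circ\|_{(-a)}\big),\qquad|\gamma|_n=\sqrt n\,\|f\|_* .$$

**Theorem 3.** *Under Assumption 4 there is a basis $(e_j)$ for which Assumptions 1 and 2 hold, and $|b_{n,j}(\gamma)|\le A_j|\gamma|_n$ for constants $A_j$. Assumption 3 holds whenever $\mathcal T$ contains $\{sg_\gamma:\theta=\theta_0\}$.*

I will use a classical fact about ridge functions:

> (R) If $\sum_lh_l(\omega_l'x)=0$ almost everywhere, with finitely many locally integrable $h_l$ and pairwise linearly independent $\omega_l$, then each $h_l$ is a polynomial.

To see this, differentiate in the sense of distributions along directions that annihilate the other terms but not the given one.

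## 5 Examples

### 5.1 Single index model

In Example 1 take $\omega(\theta)=(1,\theta')'$ and $\Gamma=\Theta\times\mathcal F$. Let $X$ be as in Assumption 4, for instance non-degenerate normal. Let $\epsilon$ be independent of $X$, with a normal, logistic or Student density $p_\epsilon$ scaled to have unit Fisher information.

Taylor's theorem gives part 3 of Assumption 4 with $s=-p_\epsilon'/p_\epsilon$. Identification follows from (R), since the only polynomial in $\mathcal F$ is zero. The same reasoning covers the binary choice model whose log odds are $2f(V_\theta)$. In the regression case $\mathcal T$ may be the whole null tangent space of Lee (2024), including the scores for the law of $(\epsilon,X)$.

The following class is the analogue of $K$ weak instruments. Let $p_\theta$ be the density of $V_\theta$, let $\sigma_k(v)=\sqrt2\sin(\pi kv)1_{[0,1]}(v)$, and put
$$f_{\theta,\beta}=(np_\theta)^{-1/2}\sum_{k\le K}\beta_k\sigma_k .$$
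Then $|\beta|^2=nP_0f_{\theta,\beta}(V_\theta)^2$ is the concentration parameter. For a closed cube $\Theta_1\subset\Theta$ of positive volume with $\theta_0\notin\Theta_1$, let
$$\mathcal A_n=\{(\theta,f_{\theta,\beta}):\theta\in\Theta_1,\ |\beta|^2=\lambda\}.$$

**Theorem 4.** *In this model let $K\to\infty$ with $K\le n^{1/4}$, and let $\lambda/\sqrt{2K}=\sqrt{2d\log K}+x$ for a fixed $x\in\mathbb R$. Then*
$$\max_\phi\ \inf_{\gamma\in\mathcal A_n}P_\gamma^n\phi\ \to\ \alpha+(1-\alpha)\Phi(x),$$
*where the maximum is over tests of level $\alpha$ at every $(\theta_0,f)$, $f\in\mathcal F$. The limit is also an upper bound for all tests with $\limsup_nP_0^n\phi_n\le\alpha$.*

The threshold is $\lambda\sim2\sqrt{dK\log K}$, and power passes from $\alpha$ to 1 within a vanishing relative change of $\lambda$. In the IV model the threshold has order $\sqrt K$ and the transition is gradual.

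The least favourable links in the proof have all $|\beta_k|$ equal. With normal errors their total efficient information is $nE[f'(V_\theta)^2\mathrm{Var}(X_2\mid V_\theta)]$, whose eigenvalues have order $K^2\lambda$. This exceeds $n^{5/8}$ when $K\asymp n^{1/4}$. Large efficient information therefore does not imply strong identification.

### 5.2 Non-Gaussian simultaneous equations

Consider the bivariate model of Lee and Mesters (2024), with scale parameters held fixed. The observation $X$ is a rotation by $\theta\in[0,\bar\theta]$, $\bar\theta<\pi/2$, of two independent shocks. Let shock $j$ have density $1+f_j$ with respect to the standard normal law, where $f_j\in\mathcal F$ and $f_j\ge-1/2$. Identification fails when both shocks are normal.

Here $\ell_\gamma=f_1+f_2+f_1f_2$, evaluated at the shocks, so case (b) of Assumption 4 applies. Identification follows from (R) applied to the log density. Theorems 1 and 2 therefore describe all limit experiments of this model near Gaussianity under diffuse weights.

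## 6 Conclusion

In models that decouple, the Gaussian shift and outright revelation of $\theta$ are the only sources of power against diffusely weighted fixed alternatives. The resulting bound is attained with validity at every nuisance function.

The index model results require a smooth positive design density and links that vary on a bounded interval. The attaining tests depend on $P_0$ and on the weights. Their level is uniform in the link but only local in the design and error laws, and I make no claim about their computational cost.

## A Proofs of the general results

Write $E_0$ for expectation under $P_0^n$. Let $G$ be an isonormal Gaussian process on $L_2^0$. A superscript $M$ denotes the first $M$ coordinates, so $G^M=(Ge_j)_{j\le M}$. Put
$$L_n(\gamma)=\prod_{i\le n}(1+\ell_\gamma(W_i)),\qquad\tilde L_n(\gamma)=\exp\big(\sqrt nG\ell_\gamma-n\|\ell_\gamma\|^2/2\big).$$

For a given $C$, call $\mu$ *admissible* if it is a finitely supported measure on $\Gamma_n(C)$ of mass at most 1. Put $z_n(\mu)=\int L_n\,d\mu$ and $\tilde z_n(\mu)=\int\tilde L_n\,d\mu$. Call $F\in C^3([0,\infty)^p)$ *moderate* if $|z^\iota\partial^\iota F(z)|\lesssim1+\sum_kz_k$ for all multi-indices with $|\iota|\le3$.

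### A.1 Lemmas

Assumption 1 holds throughout. The first lemma is a Lindeberg replacement (cf. Korada and Montanari, 2011).

**Lemma 1.** *Let $F$ be moderate and let $u:\mathbb R^M\to\mathbb R$ have bounded derivatives of orders 0 to 3. If $F$ is bounded or $u$ is constant, then uniformly over admissible $\mu_1,\dots,\mu_p$,*
$$E_0\big[u(\Delta_n^M)F((z_n(\mu_k))_k)\big]-E\big[u(G^M)F((\tilde z_n(\mu_k))_k)\big]\to0 .$$
*In particular the two random vectors have the same weak limits.*

*Proof.* If $F$ is bounded, replacing each $e_j$ by a bounded mean zero $\bar e_j$ changes both expectations by $O(\sum_j\|e_j-\bar e_j\|)$, uniformly in $n$. We may therefore take the $e_j$ bounded. Their orthonormality is not used.

Let $\epsilon_n=\sup_{\Gamma_n(C)}P_0|\ell_\gamma|^3=o(1/n)$. Write $G=n^{-1/2}\sum_iG_i$ with independent copies $G_i$. Then $\tilde L_n(\gamma)=\prod_i(1+\tilde\ell_{\gamma,i})$, where $1+\tilde\ell_{\gamma,i}=\exp(G_i\ell_\gamma-\|\ell_\gamma\|^2/2)$.

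Replace $W_i$ by $G_i$ one index at a time. Given the other variables, the function is $u(x^\circ+v)F((z_k^\circ(1+y_k))_k)$. Each $y_k$ is a convex combination of the $\ell_\gamma(W_i)$, or the same combination of the $\tilde\ell_{\gamma,i}$. Correspondingly $v_j$ is $e_j(W_i)/\sqrt n$ or $G_ie_j/\sqrt n$.

In both cases $(y,v)$ has mean zero and third absolute moment $O(\epsilon_n+n^{-3/2})$. The second moments agree up to $O(\epsilon_n^{4/3})$, because $E\tilde\ell_{\gamma,i}\tilde\ell_{\gamma',i}=e^{\langle\ell_\gamma,\ell_{\gamma'}\rangle}-1$ and $E\tilde\ell_{\gamma,i}G_ie_j=\langle\ell_\gamma,e_j\rangle$.

The remainder in the second order Taylor expansion in $(y,v)$ is $\lesssim(1+\sum_kz_k^\circ)(|y|^3+|v|^3)$. This follows from the derivative bounds if $\max_k|y_k|\le1/2$. Otherwise, bound the function and its Taylor polynomial separately. Since $Ez_k^\circ\le1$, each replacement costs $o(1/n)$.

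For the last claim, use tightness, trigonometric $u$, and $F(z)=e^{-t'z}$ with $t\ge0$. ∎

**Lemma 2.** *Let $\mu_1,\mu_2$ be admissible. Let $\eta$ bound the absolute value of*
$$R(\gamma,\gamma')=n\langle\ell_\gamma,\ell_{\gamma'}\rangle-\sum_{j\le M}b_{n,j}(\gamma)b_{n,j}(\gamma')$$
*on the product of their supports. Let $G'$ agree with $G$ on $e_1,\dots,e_M$ and be an independent copy on the orthogonal complement. Let $\tilde z_n'$ be computed from $G'$. If $F$ is moderate and $|xy\,\partial_x\partial_yF|\le x$, then*
$$\big|EF(\tilde z_n(\mu_1),\tilde z_n(\mu_2))-EF(\tilde z_n(\mu_1),\tilde z_n'(\mu_2))\big|\le\eta .$$

*Proof.* Compute the second argument from the process which equals $G$ on $e_1,\dots,e_M$ and $tG+\sqrt{1-t^2}\,G'$ on the complement. Call its likelihood ratio $\tilde L_n^t$. By Gaussian integration by parts, the derivative of the expectation in $t$ is
$$E\Big[\partial_x\partial_yF\iint R(\gamma,\gamma')\tilde L_n(\gamma)\tilde L_n^t(\gamma')\,d\mu_1(\gamma)\,d\mu_2(\gamma')\Big].$$
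Its absolute value is at most $\eta E\tilde z_n(\mu_1)\le\eta$. ∎

**Lemma 3.** *For all $C,r>0$,*
$$\lim_{t\to\infty}\limsup_n\ \sup P_\gamma^n(z_n(\mu)>t)=0,$$
*where the supremum is over $\gamma\in\Gamma_n(C)$ and admissible $\mu$ supported on $\{\gamma':|\theta'-\theta|\ge r\}$.*

*Proof.* The function $F(x,y)=xy/(t+y)$ satisfies the conditions of Lemmas 1 and 2. The probability is at most $2E_0F(L_n(\gamma),z_n(\mu))$. By those lemmas with $M=M_k$, this is at most
$$2\eta+\frac2tE[\tilde L_n(\gamma)\tilde z_n'(\mu)]+o(1)\le2\eta+\frac2t\exp\Big(\sup_{\Gamma_n(C)}|b_n^{M}|^2\Big)+o(1).$$
Let $n\to\infty$, then $t\to\infty$, then $k\to\infty$. ∎

**Lemma 4.** *If $\gamma_n\in\Gamma_n(C)$ and $h\in L_2^0$, then $\Delta_nh-\sqrt n\langle\ell_{\gamma_n},h\rangle\rightsquigarrow N(0,\|h\|^2)$ under $P_{\gamma_n}^n$.*

*Proof.* Let $h_n=h1\{|h|\le\sqrt n\}$. By dominated convergence, in the norms of $L_p(P_0)$,
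$$\|h_n\|_3=o(n^{1/6}),\qquad\|h-h_n\|_{3/2}=o(n^{-1/6}),\qquad\|h-h_n\|_1=o(n^{-1/2}).$$
Since $\|\ell_{\gamma_n}\|_3=o(n^{-1/3})$, Hölder's inequality gives $\sqrt nP_{\gamma_n}|h-h_n|\to0$ and $P_0|\ell_{\gamma_n}|h_n^2\to0$. So $h$ may be replaced by $h_n$. Under $P_{\gamma_n}$, the variance of $h_n$ tends to $\|h\|^2$ and its third absolute moment is $o(\sqrt n)$. Apply Lyapunov's theorem. ∎

I also use Theorem 1.4 of Gozlan et al. (2017), who credit it independently to R. van Handel. If $X$ is a log-convex function of a finite standard normal vector and $EX=1$, then $P(X\ge e^t)\le1-\Phi(\sqrt{2t})$ for $t\ge0$. Consequently, if instead $EX\le m<\delta$,
$$P(X>\delta)\le\frac{m}{\delta\sqrt{\log(\delta/m)}}.\tag{1}$$

### A.2 Proof of Theorem 1

*Step 1: a limiting random measure.* Pass to a subsequence along which $\Pi_n(\Gamma_n(C))\to m_C$ for each integer $C$, and let $m_\infty=\lim_Cm_C$. Choose $C_n\to\infty$ with $\Pi_n(\Gamma_n(C_n))\to m_\infty$. Define random measures on $\Theta\times\mathbb R^\infty$ by
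$$Z_n^C=\int_{\Gamma_n(C)}L_n(\gamma)\,\delta_{(\theta,b_n(\gamma))}\,d\Pi_n(\gamma),\qquad Z_n=Z_n^{C_n}.$$
Define $\tilde Z_n^C$ in the same way from $\tilde L_n$.

For fixed $C$, the $Z_n^C$ live on a common compact set and have expected mass at most 1. So along a further subsequence, $(\Delta_n,(Z_n^C)_C)\rightsquigarrow(\Delta,(Z^C)_C)$ under $P_0^n$. The $Z^C$ increase to a finite measure $Z$. Since $E_0|Z_n-Z_n^C|\to m_\infty-m_C$, we also have $(\Delta_n,Z_n)\rightsquigarrow(\Delta,Z)$. Put $\Lambda=EZ$.

*Step 2: no atoms.* Fix $C$ and a continuous $g$ with values in $[0,1]$. Let $(\chi_l)$ be the partition of unity on $\Theta$ formed by tensor product hat functions on the lattice $\varepsilon\mathbb Z^d$. Each support meets at most $5^d$ supports and is at distance at least $\varepsilon$ from the others.

Put $X_l=Z^C(g\chi_l)$ and $\tilde X_{n,l}=\tilde Z_n^C(g\chi_l)$. By Lemma 1, $(G^M,(\tilde X_{n,l})_l)\rightsquigarrow(\Delta^M,(X_l)_l)$.

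Each non-zero $\tilde X_{n,l}$ is a sum of exponentials of affine functions of a normal vector, and so is log-convex. Its mean is at most $\nu(\chi_l)+o(1)$. By (1) and $\sum_l\nu(\chi_l)=1$, for small $\varepsilon$,
$$P(\max_lX_l>\delta)\le\delta^{-1}\big[\log(\delta/\max_l\nu(\chi_l))\big]^{-1/2}.$$
As $\nu$ has no atoms, $\max_lX_l\to0$ in probability when $\varepsilon\to0$.

*Step 3: $Z$ is a function of $\Delta$.* Let $a_{n,l}(x)=E[e^{-\tilde X_{n,l}}\mid G^M=x]$. These functions are uniformly Lipschitz, by part 2 of Assumption 1 and $ze^{-z}\le1$. By Arzelà–Ascoli and the weak convergence in Step 2, they converge to a version of $E[e^{-X_l}\mid\Delta^M=x]$.

If $\chi_l$ and $\chi_{l'}$ have disjoint supports, Lemma 2 with $F=e^{-x-y}$ gives
$$\big|Ee^{-\tilde X_{n,l}-\tilde X_{n,l'}}-E\,a_{n,l}(G^M)a_{n,l'}(G^M)\big|\le\eta .$$
Let $n\to\infty$ and then $M=M_k\to\infty$. Part 3 of Assumption 1 and martingale convergence give $E\,\mathrm{Cov}(e^{-X_l},e^{-X_{l'}}\mid\Delta)=0$.

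Put $S=\sum_l(1-e^{-X_l})$ and $H=Z^C(g)\min(1,\max_lX_l)$. Then
$$E\,\mathrm{Var}(S\mid\Delta)\le5^d\sum_lE(1-e^{-X_l})^2\le5^dEH,\qquad0\le Z^C(g)-S\le H .$$
By Step 2 and dominated convergence, $EH\to0$ as $\varepsilon\to0$. So $Z^C(g)$ is the $L_1$ limit of $E[S\mid\Delta]$. Taking a countable determining class of $g$ and all $C$ shows that $Z$ is almost surely a function of $\Delta$.

*Step 4: the form of $Z$.* Let $h\in\mathbb R^M$ and $t>0$. The Cameron–Martin formula gives
$$E\big[e^{h'G^M-|h|^2/2}(\tilde Z_n^C(g)\wedge t)\big]=E\big[\tilde Z_n^C(ge^{h'b^M})\wedge t\big].$$
Let $n\to\infty$, using Lemma 1, and then let $t\to\infty$. Since $b^M$ is bounded on the support, we may replace $g$ by $ge^{-h'b^M}$. This gives
$$E\int g\,e^{h'(\Delta^M-b^M)}dZ^C=e^{|h|^2/2}EZ^C(g).$$
Moment generating functions determine laws. So under the measure $Z^C(d\theta,db)\,dP$, the sequence $\Delta-b$ is standard normal and independent of $(\theta,b)$. Letting $C\to\infty$, for bounded measurable $F$,
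$$E\int F(\theta,b,\Delta)\,Z(d\theta,db)=\int EF(\theta,b,b+\xi)\,\Lambda(d\theta,db).\tag{2}$$
In particular the law of $b+\xi$ has density $|Z|$ with respect to the law of $\Delta$.

*Step 5: the events.* Choose $t_n\to\infty$ so slowly that $E_0|Z_n|1\{|Z_n|\le t_n\}\to E|Z|$. These truncated variables are then uniformly integrable.

By Assumption 2 and a diagonal argument, there are $r_n\to0$, $A_n\to\infty$ and statistics $\hat\theta_n,\hat N_n$ with
$$\sup_\Gamma P_\gamma^n(\hat N_n>A_n,|\hat\theta_n-\theta|>r_n)\to0,\qquad\sup_{|\gamma|_n>C_n}P_\gamma^n(\hat N_n\le A_n)\to0.\tag{3}$$
Let $E_n=\{\hat N_n>A_n\}\cup\{|Z_n|>t_n\}$. The law $P_0$ corresponds to two distinct values of $\theta$, so (3) gives $P_0^n(\hat N_n>A_n)\to0$. With Markov's inequality, $P_0^n(E_n)\to0$.

If $\hat N_n>A_n$, set $\tilde\theta_n=\hat\theta_n$. Otherwise draw $\gamma'$ from the posterior for $\Pi_n$ restricted to $\Gamma_n(C_n)$, and set $\tilde\theta_n=\theta'$. By (3), part 2 follows once
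$$\mathbb P_n\big(\gamma\in\Gamma_n(C_n),\ |Z_n|>t_n,\ |\theta'-\theta|>r\big)\to0 .$$
On $\{\gamma\in\Gamma_n(C_n)\}$ the pair $(\gamma,\gamma')$ is exchangeable. So the case in which either lies outside $\Gamma_n(C)$ has probability at most $2(m_\infty-m_C)+o(1)$.

The remaining case has conditional probability at most $\min(1,z_n(\mu)/t_n)$ given $\gamma$ and the sample. Here $\mu$ is $\Pi_n$ restricted to $\Gamma_n(C)\cap\{|\theta'-\theta|>r\}$. This bound tends to zero in probability by Lemma 3. Letting $C\to\infty$ proves part 2.

By (3), the left side in part 3 equals
$$E_0\Big[1_{E_n^c}\int F(\theta,b,\Delta_n,T_n)\,Z_n(d\theta,db)\Big]+o(1).$$
Because $Z$ is a function of $\Delta$, the triple $(\Delta_n,T_n,Z_n)$ converges jointly to $(\Delta,T,Z)$. By uniform integrability the expression tends to $E\int F(\theta,b,\Delta,T)\,dZ$. Conditioning on $\Delta$ and applying (2) proves part 3. Taking $F=1$ completes part 1. ∎

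### A.3 Proofs of Theorem 2 and Corollary 1

*The upper bounds.* Take a subsequence which attains the limit superior and along which $(\Delta_n,\phi_n)$ converges under $P_0^n$. Put $\phi(x)=\int t\,\kappa(x,dt)$. By Theorem 1, the limiting weighted power is at most $1-|\Lambda|+\int E\phi(b+\xi)\,d\Lambda$.

For locally valid tests, Le Cam's third lemma gives $\phi\in\mathcal C_\alpha$, which proves part 1. In Corollary 1, part 3 of Theorem 1 shows that $\Lambda$ is concentrated on $b=0$. Since $E\phi(\xi)\le\alpha$, the corollary follows.

*Construction.* By (2), the objective in $\bar\pi$ is $E[\phi(\Delta)|Z|]$. It has a maximiser $\phi^*$ by weak-star compactness. Fix $\varepsilon>0$.

Choose an orthonormal basis $h_1,h_2,\dots$ of $L_2^0$ with each $h_j$ in $\mathcal T$ or in $\mathcal T^\perp$. Take the conditional expectation of $\phi^*$ given $(\Delta h_j)_{j\le p}$, and smooth it by the Ornstein–Uhlenbeck operator with correlation $\rho<1$. The resulting test $\phi^\varepsilon$ is a Lipschitz function of $(\Delta h_j)_{j\le p}$.

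The power of $\phi^\varepsilon$ at $h\in\mathcal T$ equals that of $\phi^*$ at $\rho\sum_{j\le p}\langle h,h_j\rangle h_j\in\mathcal T$. Hence $\phi^\varepsilon\in\mathcal C_\alpha$. For $p$ large and $\rho$ near 1, $E[|\phi^\varepsilon-\phi^*|(1+|Z|)]\le\varepsilon$. Write $\phi^\varepsilon_n$ for its value at $(\Delta_nh_j)_{j\le p}$.

Now choose, in order:

- $r<\mathrm{diam}(\Theta)/2$ with $\nu(|\theta-\theta_0|\le2r)\le\varepsilon$, and the statistics of Assumption 2 for this $r$;
- $C$ with $m_\infty-m_C\le\varepsilon$;
- $A$, and then $C'\ge C$, making the two limits superior in Assumption 2 at most $\varepsilon$;
- $t\ge1/\varepsilon$ making the limit superior in Lemma 3, for $(C',r)$, at most $\varepsilon$.

Let $z_n=z_n(\mu_n)$, where $\mu_n$ is $\Pi_n$ restricted to $\Gamma_n(C)\cap\{|\theta-\theta_0|>2r\}$. Define
$$\psi_n^\varepsilon=\begin{cases}1\{|\hat\theta_n-\theta_0|>r\},&\hat N_n>A,\\ \max(\phi_n^\varepsilon,1\{z_n>t\}),&\hat N_n\le A.\end{cases}$$

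*Size.* Let $\theta=\theta_0$. If $|\gamma|_n>C'$, the rejection probability is at most $2\varepsilon+o(1)$. If $|\gamma|_n\le C'$, then Lemma 4, the Cramér–Wold device, the Lipschitz property and Assumption 3 give $P_\gamma^n\phi_n^\varepsilon\le\alpha+o(1)$ uniformly. So the size over all null $\gamma$ is at most $\alpha+2\varepsilon+o(1)$.

*Power.* Parameters with $|\theta-\theta_0|\le2r$, or in $\Gamma_n(C_n)\setminus\Gamma_n(C)$, have total weight at most $2\varepsilon+o(1)$. For the others, acceptance together with $\hat N_n>A$ has probability at most $\varepsilon+o(1)$. Outside $\Gamma_n(C_n)$ we have $\hat N_n>A$ with probability tending to 1. Therefore
$$\mathbb E_n(1-\psi_n^\varepsilon)\le3\varepsilon+E_0\big[(z_n\wedge t)(1-\phi_n^\varepsilon)\big]+o(1).\tag{4}$$
Since $z_n\le|Z_n|$, the limit superior is at most $3\varepsilon+E[|Z|(1-\phi^\varepsilon)]\le4\varepsilon+1-\bar\pi$.

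*Passing to the limit.* Under $P_0^n$, the tests $\psi_n^\varepsilon$ and $\phi_n^\varepsilon$ differ with probability at most $3\varepsilon+o(1)$. Let $\varepsilon=\varepsilon_n\to0$ slowly. Then the size is at most $\alpha+o(1)$, the weighted power is at least $\bar\pi-o(1)$, and $(\Delta_n,\psi_n^{\varepsilon_n})\rightsquigarrow(\Delta,\phi^*(\Delta))$ under $P_0^n$. Le Cam's third lemma gives local validity. Finally multiply the test by $\min(1,\alpha/\text{size})$, which tends to 1. ∎

## B Proofs for index models

### B.1 Proof of Theorem 3

The density $p_{\theta,j}$ of $V_{\theta,j}$ is positive, bounded, and smooth in $(\theta,v)$. Implicit constants below are uniform over $\Gamma$ and $n$.

*Step 1: elementary bounds.* The $f_j^\circ$ are uniformly Lipschitz. Hence $\|f_j^\circ\|_\infty\lesssim\|f_j^\circ\|_{(0)}^{2/3}$. Interpolation between orders $-a$ and 1 gives $\|f_j^\circ\|_{(0)}\lesssim\|f\|_*^{10/13}$. With $\varrho_\gamma=\ell_\gamma-sg_\gamma$, it follows that
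$$\|\ell_\gamma\|+\|sg_\gamma\|\lesssim\|f\|_*^{30/39},\qquad\|\varrho_\gamma\|\lesssim\|f\|_*^{50/39},\qquad P_0|\ell_\gamma|^3\lesssim\|f\|_*^{80/39}.\tag{5}$$
On $\Gamma_n(C)$ we have $\|f\|_*\le Cn^{-1/2}$. Since $80/39>2$, this proves part 1 of Assumption 1, and Assumption 3. It also lets us replace $\ell_\gamma$ by $sg_\gamma$ in the rest of Assumption 1 and in the bound on $b_{n,j}$.

*Step 2: decoupling.* The map $s(Y)h(X)\mapsto hq$ is an isometry onto $L_2(\mathbb R^D)$. Put $u_\gamma=\sqrt n\,g_\gamma q$.

The Fourier transform of $f^\circ(\omega'x)q(x)$ at $y$ is $(2\pi)^{-1/2}\int\widehat{f^\circ}(t)\hat q(y-t\omega)\,dt$. The function $f^+(\omega'x)q(x)$ is Schwartz. Use Cauchy–Schwarz and $1+|t|\lesssim(1+|y|)(1+|y-t\omega|)$. For every $N$ this gives
$$|\hat u_\gamma(y)|+|\nabla\hat u_\gamma(y)|\lesssim_N|\gamma|_n(1+|y|)^a\sum_j\big(1+\mathrm{dist}(y,\mathbb R\omega_j(\theta))\big)^{-N}.\tag{6}$$
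If $|\theta-\theta'|\ge r$, the lines $\mathbb R\omega_j(\theta)$ and $\mathbb R\omega_k(\theta')$ meet at an angle bounded away from zero. So $y$ is at distance $\gtrsim|y|$ from one of them, and
$$|\hat u_\gamma(y)\hat u_{\gamma'}(y)|\lesssim_{r,N}|\gamma|_n|\gamma'|_n(1+|y|)^{2a-N}.\tag{7}$$

Let $u_\gamma^k$ be the part of $u_\gamma$ with frequencies $|y|\le k$. By (6) and Arzelà–Ascoli, the set $\{u_\gamma^k:|\gamma|_n\le k,\ n\ge1\}$ is precompact in $L_2$. Choose increasing finite dimensional spaces $H_k$ of real functions with frequencies $|y|\le k$. Choose them so that $H_k$ contains a $1/k$-net of this set and $\bigcup_kH_k$ is dense.

Let $\mathsf P_k$ be the projection onto $H_k$. For $\gamma,\gamma'\in\Gamma_n(C)$ and $k\ge C$,
$$|\langle u_\gamma,(I-\mathsf P_k)u_{\gamma'}\rangle|\le k^{-2}+\int_{|y|>k}|\hat u_\gamma\hat u_{\gamma'}| .$$
By (7) this tends to zero, uniformly in $n$ and over $|\theta-\theta'|\ge r$.

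In case (a), the $H_k$ correspond to subspaces of $L_2^0$. In case (b), use $H_k\cap q^\perp$ instead. This removes the direction $\mathsf P_kq$, whose norm tends to 1. The change is negligible: since $\langle u_\gamma,q\rangle=0$, (6) gives, uniformly,
$$\langle u_\gamma,\mathsf P_kq\rangle=\langle u_\gamma^k-u_\gamma,q\rangle+O(1/k)\to0 .$$

Finally, if the part of $L_2^0$ orthogonal to all $s(Y)h(X)$ is non-trivial, add up to $k$ of its basis vectors at stage $k$. Take $(e_j)$ adapted to the resulting increasing spaces, and let $M_k$ be their dimensions. This proves part 3 of Assumption 1. Inequality (6) gives $|b_{n,j}(\gamma)|\le A_j|\gamma|_n$, and hence part 2.

*Step 3: a population criterion.* Fix $r$. Let $\chi_R(v)=\chi(v/R)$, where $\chi$ is smooth, compactly supported, valued in $[0,1]$ and equal to 1 on $[-1,1]$. Let $w_R(t)=(1+|t|/R)^{-2a}$, and define
$$\psi_{\theta,j,t}=(2\pi)^{-1/2}s(Y)\,(\chi_Rp_{\theta,j}^{-1/2})(V_{\theta,j})\,e^{-itV_{\theta,j}},\qquad Q_R(\theta;h)=\sum_j\int w_R(t)\,|P_0(h\psi_{\theta,j,t})|^2dt .$$
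The function $t\mapsto P_0(h\psi_{\theta,j,t})$ is the Fourier transform of $\chi_Rp_{\theta,j}^{1/2}E[hs\mid V_{\theta,j}=\cdot\,]$, with conditional expectations under $P_0$. Its $L_2$ norm is therefore at most $\|h\|$. For $h=sg_\gamma$ at the true $\theta$, it is the transform of $\chi_Rp_{\theta,j}^{1/2}f_j$.

Multiplication by a smooth compactly supported function is bounded for $\|\cdot\|_{(-a)}$. Also $c_j$ is recovered from $f_j$ by pairing with a smooth function supported in $(1,2)$. Hence, for $R\ge3$,
$$\|f\|_*^2\lesssim Q_R(\theta;sg_\gamma)\lesssim_R\|f\|_*^2,\tag{8}$$
where the first constant does not depend on $R$.

Put $\mathsf N_{\theta'}(g)^2=\sum_j\|E[g\mid V_{\theta',j}]\|^2$, so that $Q_R(\theta';sg)\le\mathsf N_{\theta'}(g)^2$. For $|\theta-\theta'|\ge r$ and any $f^\circ\in L_2$ supported in $[0,1]$,
$$\mathsf N_{\theta'}\big(f^\circ(V_{\theta,j})\big)\lesssim_r\|f^\circ\|_{(-0.4)}.\tag{9}$$
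To prove this, let $F^\circ(v)=\int_0^vf^\circ$. Choose a bounded vector $z$ with $\omega_j(\theta)'z=1$ and $\omega_k(\theta')'z=0$. Integration by parts along $z$ gives
$$\big|P_0[f^\circ(V_{\theta,j})h(V_{\theta',k})]\big|\le2\|F^\circ\|_\infty\|h(V_{\theta',k})\|\,\|\partial_zq\|_{L_2}.$$
Indicators of subintervals of $[0,1]$ are bounded in $\|\cdot\|_{(0.4)}$. So $\|F^\circ\|_\infty\lesssim\|f^\circ\|_{(-0.4)}$, which proves (9).

I claim that there are $R\ge3$ and $\rho<1$ such that
$$Q_R(\theta';sg_\gamma)\le\rho\,Q_R(\theta;sg_\gamma)\quad\text{whenever }|\theta'-\theta|\ge r.\tag{10}$$
Suppose not. Take a violation $(\theta_k,f^k,\theta_k')$ with $R=k$ and $\rho=1-1/k$. Rescale $f^k$ so that $Q_k(\theta_k;sg_k)=1$, where $g_k=\sum_jf_j^k(V_{\theta_k,j})$.

By (8), $\|f^k\|_*$ is bounded. Along a subsequence, $\theta_k\to\theta$, $\theta_k'\to\theta'$ and $c_j^k\to c_j$. By Rellich's theorem we may also assume $f_j^{k\circ}\to f_j^\circ$ in $\|\cdot\|_{(-0.4)}$. Put $f_j=c_jf^++f_j^\circ$.

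Along a further subsequence, the Fourier transforms of $\chi_kp_{\theta_k,j}^{1/2}f_j^k$ converge almost everywhere to that of $p_{\theta,j}^{1/2}f_j$. Since $w_k\to1$, Fatou's lemma shows that $f_j^\circ\in L_2$ and that $g=\sum_jf_j(V_{\theta,j})$ has $\|g\|\le1$. In case (b) this uses independence and centring, which passes to the limit.

Next, $\mathsf N_{\theta_k'}(g_k)\to\mathsf N_{\theta'}(g)$, for three reasons:

- By (9), we may replace $g_k$ by $\sum_jf_j(V_{\theta_k,j})$.
- That sum converges to $g$ in $L_2(P_0)$, by approximating $f_j^\circ$ with continuous functions.
- $\mathsf N_{\theta'}(g)$ is continuous in $\theta'$. This is clear for smooth compactly supported $g$ and extends by density.

Thus $\mathsf N_{\theta'}(g)\ge1\ge\|g\|$. Equality in Bessel's inequality gives $g=\sum_jE[g\mid V_{\theta',j}]$. By (R) each $f_j$ is a polynomial, and it vanishes on a half-line. So $g=0$, a contradiction. This proves (10). Fix this $R$ and write $w=w_R$.

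*Step 4: the sample criterion.* Regard $\zeta_i(\theta)=(\psi_{\theta,j,t}(W_i)-P_0\psi_{\theta,j,t})_{j,t}$ as an element of $L_2(\{1,\dots,J\}\times[-\sqrt n,\sqrt n])$, with the real part of the usual inner product. Define
$$\hat Q(\theta)=\frac1{n-1}\sum_{i\ne l}\langle w\zeta_i(\theta),\zeta_l(\theta)\rangle .$$
Under $P_\gamma$ put $\mu=\sqrt nE\zeta_i$, $\zeta_i^\circ=\zeta_i-E\zeta_i$ and $S=n^{-1/2}\sum_i\zeta_i^\circ$. Then
$$\hat Q=\langle w\mu,\mu\rangle+2\langle\mu,wS\rangle+U,\qquad U=\frac1{n-1}\sum_{i\ne l}\langle w\zeta_i^\circ,\zeta_l^\circ\rangle .$$
I show that, uniformly in $\gamma$,
$$\sup_\Theta|U|+\sup_\Theta\|wS\|=O_P(1).\tag{11}$$

Split the frequencies into the block $|t|\le1$, labelled $K=1$, and dyadic blocks $K/2<|t|\le K$ with $K\le2\sqrt n$. On block $K$ we have $w\lesssim K^{-2a}$. Let $\zeta$ denote the part in that block of either $\zeta_i^\circ$ or a partial derivative $K^{-1}\partial_\theta\zeta_i^\circ$. For every $p\ge2$,
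$$E\|\zeta\|^p\lesssim_pK^{p/2},\qquad E\langle\zeta,v\rangle^2\lesssim\|v\|^2.\tag{12}$$
The first bound holds because $|\psi|+K^{-1}|\partial_\theta\psi|\lesssim B(Y)(1+|X|)$ and $1+\ell_\gamma\lesssim1+B(Y)$. The second follows from Plancherel's theorem, since the image of $(1+|X|^2)\,dP_0$ under $V_{\theta,j}$ has bounded density. For $\zeta_i^\circ$ itself, the second bound holds without restriction to a block.

Fix $p>10d$, and let $S_K$ be $n^{-1/2}$ times the sum of $n$ independent copies of $\zeta$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $(E\|S_K\|^p)^{1/p}\lesssim\sqrt K$. Rosenthal's inequality gives
$$(E|\langle S_K,v\rangle|^p)^{1/p}\lesssim\|v\|(1+n^{1/p-1/2}\sqrt K)\lesssim\|v\| .$$
So two independent such sums satisfy $(E|\langle wS_K,S_K'\rangle|^p)^{1/p}\lesssim K^{1/2-2a}$. The diagonal terms in this product contribute $\lesssim n^{-1/2}K^{1-2a}$, which is smaller.

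The $L_p$ norm of a U-statistic is at most a constant times that of its decoupled version (de la Peña and Giné, 1999, Theorem 3.1.1). Hence the block part $U_K$ of $U$, and $K^{-1}\partial_\theta U_K$, have $L_p$ norm $\lesssim K^{1/2-2a}$.

Morrey's inequality on subcubes of side $\asymp1/K$ gives
$$\sup_\Theta|F|^p\lesssim K^d\int_\Theta(|F|^p+|K^{-1}\nabla F|^p).$$
So block $K$ contributes $\lesssim K^{1/2-2a+d/p}$ to the $L_p$ norm of each supremum in (11). The exponent is negative, and summing over dyadic $K$ proves (11).

Let $\sigma^2=nQ_R(\theta;sg_\gamma)$, so that $\sigma\asymp|\gamma|_n$ by (8). The remaining terms are controlled as follows.

- For $|\theta'-\theta|\ge r$, (5) and (9) give $\|\mu(\theta')\|\lesssim\sigma$. By (11) the linear term is $O_P(\sigma)$, uniformly in such $\theta'$.
- At the true $\theta$, the linear term has variance $\lesssim\|w\mu\|^2\lesssim\sigma^2$ by (12).
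- The functions $\chi_Rp_{\theta,j}^{1/2}f_j$ are bounded in $\|\cdot\|_{(1)}$. So frequencies above $\sqrt n$ contribute $O(n^{-a})$ to $\sigma^2$.
- By (5), $\sqrt n\|\varrho_\gamma\|$ is an arbitrarily small multiple of $\sigma$ once $\|f\|_\infty$ is small.

Together with (10), these give $\delta>0$ and $0<\rho_1<\rho_2$ such that, uniformly over $\|f\|_\infty\le\delta$,
$$\sup_{|\theta'-\theta|\ge r}\hat Q(\theta')\le\rho_1\sigma^2+O_P(1+\sigma),\qquad\hat Q(\theta)\ge\rho_2\sigma^2-O_P(1+\sigma).$$
For large $\sigma$, the maximum of $\hat Q$ is therefore large and is attained within $r$ of $\theta$ with high probability. For bounded $\sigma$, the supremum over $|\theta'-\theta|\ge r$ is bounded above in probability. So $(\arg\max\hat Q,\max\hat Q)$ satisfies Assumption 2 on $\{\|f\|_\infty\le\delta\}$.

*Step 5: large links.* The set $\Gamma$ is compact. Take a minimum distance estimator $(\check\theta,\check f)$ based on countably many bounded moments that separate the laws $P_\gamma$. By part 5 of Assumption 4 and compactness, $\check f$ is uniformly consistent, and $\check\theta$ is uniformly consistent on $\{\|f\|_\infty\ge\delta/4\}$.

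Set $(\hat\theta_n,\hat N_n)=(\check\theta,n)$ if $\|\check f\|_\infty>\delta/2$, and use the pair from Step 4 otherwise. Then Assumption 2 holds on all of $\Gamma$. ∎

### B.2 Proof of Theorem 4

The Lipschitz constant of $f_{\theta,\beta}$ is $\lesssim n^{-1/2}K^{3/2}\lambda^{1/2}\to0$, so $\mathcal A_n\subset\Gamma$ for large $n$. For each $\theta$, the functions $e_{\theta,k}=s(Y)(\sigma_kp_\theta^{-1/2})(V_\theta)$ are orthonormal. By (5), uniformly on $\mathcal A_n\cap\Gamma_n(C)$,
$$\Big\|\sqrt n\,\ell_\gamma-\sum_k\beta_ke_{\theta,k}\Big\|\to0 .$$
We may therefore use the shift $\sum_k\beta_ke_{\theta,k}$ in $\tilde L_n$, with an $L_1$ error of $o(1)$. Put $\delta=\lambda/K\asymp(K^{-1}\log K)^{1/2}$ and $\tau=\lambda/\sqrt{2K}$.

*Upper bound.* Let $\Pi_n$ draw $\theta$ uniformly from a grid in $\Theta_1$ with spacing $(\log K)^2/K$. The grid has $N$ points, with $\log N=d\log K+O(\log\log K)$. Let the $\beta_k=\pm\sqrt\delta$ have independent fair signs. This sequence is diffuse.

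Since $|\hat\sigma_k(t)|\lesssim(1+||t|-\pi k|)^{-1}$, on the support of $\Pi_n$ we have
$$|\gamma|_n^2\lesssim\Big\|\sum_k\beta_k\sigma_k\Big\|_{(-a)}^2\lesssim\delta K^{1-2a}(\log K)^2\to0 .$$
Thus $b_{n,j}(\gamma)\to0$ by Theorem 3. By Corollary 1 it suffices to show $|\Lambda|\ge1-\Phi(x)$. By Lemma 1, $|Z|$ is the weak limit of
$$\tilde z=\frac1N\sum_\theta L_\theta,\qquad L_\theta=\prod_{k\le K}e^{-\delta/2}\cosh(\sqrt\delta\,Ge_{\theta,k}).$$
Let $\bar z=N^{-1}\sum_\theta L_\theta1\{L_\theta\le N\}$, so that $\bar z\le\tilde z$.

Under the law with density $L_\theta$, the variable $\log L_\theta$ is a sum of $K$ i.i.d. terms. Each has mean $\delta^2/4+O(\delta^3)$, variance $\delta^2/2+O(\delta^3)$ and third absolute moment $O(\delta^3)$. Hence $(\log L_\theta-\tau^2/2)/\tau\rightsquigarrow N(0,1)$. Since $(\log N-\tau^2/2)/\tau\to-x$, we obtain $E\bar z\to1-\Phi(x)$.

The diagonal terms contribute at most 1 to $E\bar z^2$. For $\theta\ne\theta'$, let $\mathsf C_{kl}=\langle e_{\theta,k},e_{\theta',l}\rangle$. This matrix has operator norm at most 1. Let $\tilde\beta$ be an independent copy of $\beta$. Two applications of $\cosh u\le e^{u^2/2}$ give
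$$EL_\theta L_{\theta'}=Ee^{\beta'\mathsf C\tilde\beta}\le\det(I-\delta^2\mathsf C'\mathsf C)^{-1/2}\le\exp(\delta^2\|\mathsf C\|_F^2).$$

The joint density of $(V_\theta,V_{\theta'})$ is $\lesssim|\theta-\theta'|^{-1}$, and $p_\theta$ is bounded below on $[0,1]$. So Bessel's inequality gives $\|\mathsf C\|_F^2\lesssim|\theta-\theta'|^{-1}$. The exponent is therefore $O(1/\log K)$, and $E\bar z^2$ is bounded. By uniform integrability, $|\Lambda|=E|Z|\ge\lim E\bar z=1-\Phi(x)$.

*Lower bound.* The level $\alpha$ tests form a convex, weak-star compact set on which power is linear and continuous. By the minimax theorem, it suffices to attain weighted power $\alpha+(1-\alpha)\Phi(x)-o(1)$ for arbitrary finitely supported $\Pi_n$ on $\mathcal A_n$. We may pass to subsequences.

Use the test $\psi_n^\varepsilon$ of Section A.3 with $\phi^\varepsilon\equiv\alpha$. Its size bound and (4) used diffuseness only to choose $r$, and here any $r<\mathrm{dist}(\theta_0,\Theta_1)/2$ will do. By (4) and Lemma 1, it suffices to show that, for fixed $C$ and $t$,
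$$\limsup_nE[\tilde z_n(\mu_n)\wedge t]\le1-\Phi(x).\tag{13}$$

Take a grid in $\Theta_1$ with spacing $1/(K\log K)$ and $N'$ points. Put $y=\log N'+\log\log K$. Let $F_n$ be the event that
$$\sum_{k\le K}(Ge_{\theta',k})^2>K+2\sqrt{Ky}+2y$$
at some grid point $\theta'$. A $\chi^2_K$ variable exceeds this level with probability at most $e^{-y}$ (Laurent and Massart, 2000, Lemma 1). Hence $P(F_n)\le1/\log K$.

Now shift $G$ by $\sum_k\beta_ke_{\theta,k}$, and let $\theta'$ be the grid point nearest to $\theta$. Differentiating in $\theta$ gives
$$\Big\|\sum_k\beta_k(e_{\theta,k}-e_{\theta',k})\Big\|\lesssim K|\theta-\theta'|\sqrt\lambda\lesssim\sqrt\lambda/\log K .$$
So the statistic at $\theta'$ is non-central $\chi^2_K$ with non-centrality $\lambda-o(\sqrt K)$. After subtracting $K$ and dividing by $\sqrt{2K}$, it is $\tau$ plus an asymptotically standard normal variable. The threshold on the same scale is $\sqrt{2d\log K}+o(1)$.

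Thus $F_n$ has probability at least $\Phi(x)-o(1)$ under every such shift, uniformly. Finally,
$$E[\tilde z_n(\mu_n)\wedge t]\le tP(F_n)+E[\tilde z_n(\mu_n)1_{F_n^c}]\le1-\Phi(x)+o(1),$$
which is (13). Letting $\varepsilon\to0$ slowly and rescaling to level $\alpha$, as in Section A.3, completes the proof. ∎
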